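# Dominant oscillators with state-dependent metrics: a Poincaré–Bendixson theorem in the unknotted case and a chaotic knotted example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominant system theory certifies oscillations by means of a constant indefinite metric. This paper lets the metric depend on the state, for smooth dissipative systems with a single equilibrium. We show that 2-dominance then no longer excludes chaos. In our three-dimensional counterexample, the stable manifold of the equilibrium is a figure-eight knot. We prove that, in any dimension, the Poincaré–Bendixson property does hold if the complement of the strong stable manifold has fundamental group $\mathbb Z$. This condition is automatic when a stable, bounded-input bounded-state plant remains 2-dominant as a bounded feedback is scaled from zero to full strength. We obtain oscillation conditions with state-dependent and gain-scheduled metrics, and a separation principle for nonlinear plants that have a sufficiently fast contracting observer.

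## 1 Introduction

A feedback oscillator is usually certified in three steps. One shows that trajectories are bounded, that the only equilibrium is unstable, and that every limit set without an equilibrium is a periodic orbit. Beyond the plane, the third step is the difficult one. Dominant system theory [8] reduces it to a matrix inequality on the Jacobian, in which a constant indefinite matrix serves as a metric. Kawano and Forni [14] let the rate in this inequality depend on the state, and derived linear matrix inequalities (LMIs) for Lur'e oscillators. Their metric is still constant.

For equilibria, this restriction was removed long ago. Contraction analysis accepts any Riemannian metric and is therefore independent of coordinates [16]. For oscillations, the constant metric is used in an essential way. It allows the inequality to be integrated along the segment between two trajectories, which shows that the attractor projects injectively onto a plane. With a state-dependent metric, there may be no such plane.

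We determine what survives for smooth dissipative systems with one equilibrium.

- **The direct extension is false.** A 2-dominant system in $\mathbb R^3$ with a single, unstable equilibrium can have a hyperbolic strange attractor (Theorem 3.5).
- **Failure requires a knot.** If the strong stable manifold of the equilibrium is unknotted, the Poincaré–Bendixson property holds in every dimension (Theorem 3.4). The attractor need not be planar (Example 3.7).
- **Dominance preserves unknottedness.** A uniformly dissipative family of 2-dominant systems that starts from a stable system cannot create a knot (Theorem 3.6).

The last result suits the design conditions of [14], which consist of an open-loop and a closed-loop inequality. There, the first only fixes the inertia of the metric. Here it excludes the knot, so the pair remains valid with a state-dependent metric. We also address two difficulties raised in [14] for nonlinear plants. The integral rank condition becomes a pointwise one, and the observer can be designed separately.

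The Poincaré–Bendixson theorems of [24, 17, 23, 8] rely on cones that are the same at every state. State-dependent cones and metrics appear in differential positivity [7] and transverse contraction [18], which require all directions transverse to the flow to be dominated or contracted. They also appear in criteria that exclude periodic orbits [15]. We are not aware of an earlier Poincaré–Bendixson theorem for state-dependent metrics of inertia two.

Our tools come from hyperbolic dynamics. The use of Novikov's theory [20] to constrain a flow through a fundamental group follows Plante and Thurston [21] and Brin, Burago and Ivanov [5]. The attractor in our counterexample is the one studied in [9, 4]. We complete it to a globally dominant system with one equilibrium.

Section 2 states the problem, and Section 3 develops the theory. Sections 4 and 5 treat state and output feedback. Section 6 lists what remains open. The appendices contain the proofs.

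*Notation:* Smooth means $C^\infty$. We write $\mathrm{He}(M)=M+M^\top$, and $\underline\sigma(M)$ for the smallest singular value. A symmetric $n\times n$ matrix has inertia 2 if it has two negative and $n-2$ positive eigenvalues. For a vector field $g$, $\partial g$ is its Jacobian, $\partial_gX$ is the derivative of $X$ along $g$, $\psi_t$ is its flow, and $\omega(x)$ is the limit set of $x$. The fundamental group is denoted by $\pi_1$.

## 2 Problem Formulation

Let $n\ge3$ and let $f$ be smooth. Consider the plant
$$\dot x=f(x)+Bv,\qquad y=Cx,\qquad x\in\mathbb R^n,\ v\in\mathbb R^m. \tag{1}$$
It is controlled either by
$$v=k(x), \tag{2}$$
or by
$$v=k(\xi),\qquad \dot\xi=f(\xi)+Bv+L(C\xi-y). \tag{3}$$
The map $k$ is smooth and bounded, with $k(0)=0$. The Lur'e case is $k(x)=\varphi(Kx)$ for a sigmoid $\varphi$. Under (2), a stabilizing pre-compensator can be absorbed into $f$.

**Assumption 2.1.** The origin of $\dot x=f(x)$ is globally asymptotically stable, and $\partial f(0)$ is Hurwitz. There is a compact set $\mathcal K$ such that, for every continuous input with $|v(t)|\le\sup|k|$, the set $\mathcal K$ is forward invariant for (1) and every solution enters its interior.

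Hurwitz linear plants satisfy this assumption with $\mathcal K$ an ellipsoid. So do the contracting nonlinear plants of [14].

**Problem 2.2.** Under Assumption 2.1, find matrix inequalities in a state-dependent metric which ensure that almost every trajectory of (1),(2), or of (1),(3), converges to a periodic orbit.

## 3 Dominant System Theory with State-Dependent Metrics

### 3.1 Metrics and splittings

Consider a smooth system
$$\dot x=g(x),\qquad x\in\mathbb R^n. \tag{4}$$
It is *dissipative* if all solutions exist for $t\ge0$ and eventually remain in one compact set. It then has a *global attractor* $\mathcal A$, the union of its bounded complete trajectories. This set is compact and connected, and it attracts compact sets uniformly [12].

**Definition 3.1.** System (4) is *strictly 2-dominant on a compact set* $\mathcal K$ if there are a smooth symmetric matrix $X(x)$ of inertia 2 and a continuous rate $\lambda(x)\ge0$, defined near $\mathcal K$, such that
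$$\mathcal L(g,X,\lambda):=\partial_gX+\mathrm{He}\big(X(\partial g+\lambda I)\big)\prec0\quad\text{on }\mathcal K. \tag{5}$$

For constant $X$, this is the inequality of [14]. With $X(x)$, it becomes an exact test for a coordinate-free property. The following equivalence is known in essence; see [3, 6].

**Proposition 3.2.** For a dissipative system (4), the following are equivalent.

(i) It is strictly 2-dominant on $\mathcal A$.

(ii) There are a continuous invariant splitting $\mathbb R^n=E(x)\oplus F(x)$ over $\mathcal A$, with $\dim E=2$, and constants $c,\delta>0$ such that
$$\|\partial\psi_t|_{F(x)}\|\le ce^{-\delta t}\min\{1,\ \underline\sigma(\partial\psi_t|_{E(x)})\},\qquad t\ge0. \tag{6}$$

(iii) It is strictly 2-dominant on every compact set.

*Proof.* See Appendix A. ∎

### 3.2 Periodic orbits and knots

Suppose that these conditions hold and $g(0)=0$. By (6), there is $\rho>0$ such that $n-2$ eigenvalues of $\partial g(0)$ have real part below $-\rho$, and two have real part above it. The *strong stable manifold* $W$ consists of the states whose trajectories are $O(e^{-\rho t})$. It is a closed submanifold of codimension two (Lemma A.2).

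**Definition 3.3.** The manifold $W$ is *unknotted* if $\pi_1(\mathbb R^n\setminus W)\cong\mathbb Z$, as is the case for a linear subspace.

**Theorem 3.4.** Let (4) be dissipative and strictly 2-dominant on $\mathcal A$. Suppose that the origin is its only equilibrium and that $W$ is unknotted. Then every limit set $\omega(x)$ that does not contain the origin is a periodic orbit.

If, in addition, $\partial g(0)$ has two eigenvalues with positive real part, then every trajectory outside $W$ converges to a periodic orbit.

*Proof.* See Appendix B. ∎

In the plane, the Jordan curve theorem makes successive returns to a transversal monotone in time. Our proof shows instead that the returns are monotone in the number of turns made around $W$. The next result shows that the hypothesis on $W$ cannot be dropped.

**Theorem 3.5.** There is a smooth, compactly supported $k:\mathbb R^3\to\mathbb R^3$ such that $\dot x=-\mathrm{diag}(1,1,2)\,x+k(x)$ has the following properties.

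(i) It is dissipative and strictly 2-dominant on every compact set.

(ii) Its only equilibrium is the origin, with eigenvalues $1,1,-1$.

(iii) Every trajectory outside $W$ converges to a transitive hyperbolic attractor of positive entropy. The trajectories that converge to a periodic orbit fill a set of measure zero.

The curve $W\cup\{\infty\}$ is a figure-eight knot.

*Proof.* See Appendix C. ∎

In feedback design, there is no need to compute $W$.

**Theorem 3.6.** Let $g_s$, $s\in[0,1]$, be a smooth family of dissipative systems with $g_s(0)=0$, whose global attractors lie in one compact set. Suppose that each $g_s$ is strictly 2-dominant on its attractor. If the origin of $g_0$ is globally asymptotically stable and $\partial g_0(0)$ is Hurwitz, then the strong stable manifold $W_s$ of the origin is unknotted for every $s$.

*Proof.* See Appendix D. ∎

The intermediate systems may have several equilibria and may bifurcate. Their metrics need not be related to each other.

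**Example 3.7.** Theorem 3.4 covers systems that have no constant metric in any global coordinates. Let $H(r,z)$ be a Morse function that is even in $r$, equals $r^2+z^2$ far away, and has no local maximum. Choose it so that:

- its only critical point on $r=0$ is a saddle at the origin, with $H_{rr}<0$;
- every unstable separatrix of $-\nabla H$ ends at a minimum with distinct eigenvalues, and arrives along the weak direction;
- some minimum receives three separatrices.

In cylindrical coordinates, set $\dot r=-H_r$, $\dot z=-H_z$, $\dot\vartheta=1$. The attractor is a tree rotated about the $z$-axis. Let $E$ be its tangent plane. Let $F$ be the stable direction at the saddles, and the strong stable direction of the minima elsewhere. Then (6) holds by the argument in Step 3 of Appendix C. Since $W$ is the $z$-axis, Theorem 3.4 applies.

Now suppose that, in some global coordinates, the inequality of [14] held on $\mathbb R^3$ with a constant $X$. For the difference $d$ of two bounded complete trajectories, $V=d^\top Xd$ would satisfy $\dot V\le-\varepsilon|d|^2$ whenever $V\ge0$. Boundedness in backward time forces $V\le0$. The attractor would then project injectively onto the negative eigenspace of $X$. This is impossible, because three annuli joined along a circle do not embed in a plane.

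## 4 State Feedback Solution

### 4.1 Conditions for oscillation

Write $f_s:=f+sBk$. Thus $f_0$ is the open loop and $f_1$ is the closed loop.

**Theorem 4.1.** Under Assumption 2.1, suppose that

(i) for each $s\in[0,1]$, $f_s$ is strictly 2-dominant on $\mathcal K$, with some metric $X_s$ and rate $\lambda_s$;

(ii) $\partial f_1(0)$ has two eigenvalues with positive real part;

(iii) the origin is the only equilibrium of $f_1$.

Then every trajectory of (1),(2) outside a closed submanifold of codimension two converges to a periodic orbit. Moreover, (iii) holds whenever
$$\det\partial f_1(x)\ne0\quad\text{for all }x\in\mathcal K. \tag{7}$$

*Proof.* See Appendix E. ∎

If all periodic orbits are hyperbolic, then almost every trajectory converges to an exponentially stable one. Indeed, there are then countably many orbits, and the unstable ones attract sets of measure zero.

### 4.2 Verification of the conditions

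Two inequalities are enough for condition (i).

**Corollary 4.2.** Under Assumption 2.1, suppose that (7) holds. Let $X(x)$ be smooth with inertia 2, and let $\lambda_0,\lambda_1\ge0$ be continuous with $\lambda_1(0)=0$. If
$$\mathcal L(f,X,\lambda_0)\prec0,\qquad \mathcal L(f+Bk,X,\lambda_1)\prec0\qquad\text{on }\mathcal K, \tag{8}$$
then the hypotheses of Theorem 4.1 hold.

*Proof.* See Appendix E. ∎

For given feedback and rates, (8) is an LMI in $X(\cdot)$. By approximation, $X$ can be taken polynomial. The first inequality cannot be omitted. In Theorem 3.5, both the plant and the closed loop are 2-dominant, but they have no common metric.

For linear plants, the metric can be scheduled on the slopes of the sigmoid, as is done for Lyapunov functions in [10]. Let $f(x)=Ax$ and $k(x)=\varphi(Kx)$. Assume that $\varphi$ is diagonal, smooth and bounded, with $\varphi(0)=0$ and $0\le\varphi_i'\le\bar\theta_i=\varphi_i'(0)$. Denote the rows of $K$ by $K_i$, and put
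$$\Theta=\prod_i[0,\bar\theta_i],\qquad A(\theta)=A+B\,\mathrm{diag}(\theta)K.$$
Let $\nu_i$ be an upper bound of $|\varphi_i''(K_ix)K_if_s(x)|$ over $x\in\mathcal K$ and $s\in[0,1]$.

**Corollary 4.3.** Let $A$ be Hurwitz and $\mathcal K$ be as in Assumption 2.1. Let $X(\theta)$ be smooth with inertia 2, and let $\lambda(\theta)\ge0$ be continuous with $\lambda(\bar\theta)=0$. Suppose that
$$\sum_{i=1}^m\pm\nu_i\frac{\partial X}{\partial\theta_i}(\theta)+\mathrm{He}\big(X(\theta)(A(\theta)+\lambda(\theta)I)\big)\prec0 \tag{9}$$
for all $\theta\in\Theta$ and all choices of signs. Suppose also that $\det(-A(\theta))>0$ at the vertices of $\Theta$. Then the hypotheses of Theorem 4.1 hold.

*Proof.* See Appendix E. ∎

For constant $X$, the sum in (9) vanishes and we recover the dominance inequality of [14].

## 5 Output Feedback and Separation Principle

The observer needs only one number from the state-feedback design, namely an upper bound on the rates.

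**Theorem 5.1.** Let the hypotheses of Theorem 4.1 hold, with $\lambda_s\le\gamma$ on $\mathcal K$ for all $s$. Suppose that there are $Y\succ0$, $\bar L$ and $\kappa>0$ such that
$$\mathrm{He}\big(Y(\partial f(x)+\gamma I)+\bar LC\big)+\kappa I\preceq0\quad\text{for all }x\in\mathbb R^n. \tag{10}$$
Set $L=Y^{-1}\bar L$. Then every trajectory of (1),(3) outside a closed submanifold of codimension two in $\mathbb R^{2n}$ converges to a periodic orbit. On this orbit $\xi=x$, and $x$ solves (1),(2).

*Proof.* See Appendix F. ∎

The proof uses the block-diagonal metric that [14] uses for linear plants. It extends to nonlinear plants because Theorem 3.4 needs dominance only on the attractor, where the estimation error vanishes.

## 6 Open Challenges

Theorem 3.4 assumes a single equilibrium, and we make no claim for systems with several. Unknottedness is sufficient and cannot be dropped, but we do not claim that every knotted system is chaotic. As with constant metrics [19], the periodic orbit need not be unique. Finally, (8) and (9) are convex in the metric for a given controller, but not jointly in the metric and the controller. We have not studied their numerical performance.

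## 7 Conclusion

For smooth dissipative systems with one equilibrium, 2-dominance in a state-dependent metric implies the Poincaré–Bendixson property when the strong stable manifold is unknotted. Without that condition, it is compatible with hyperbolic chaos. A design that keeps a stable plant dominant while the feedback is switched on meets the condition automatically, under both state and output feedback.

## Appendix A. Proof of Proposition 3.2 and preliminaries

Multiplying $g$ by a positive function that equals 1 on a large ball changes no forward orbit of a dissipative system. We may therefore assume that the flow is complete. Given a rate $\lambda$, put
$$R_t(x)=\exp\Big(\int_0^t\lambda(\psi_\tau x)\,d\tau\Big)\,\partial\psi_t(x).$$
Then $\mathcal L(g,X,\lambda)(x)$ is the derivative of $R_t^\top X(\psi_tx)R_t$ at $t=0$.

**(i)⇒(ii).** On $\mathcal A$, the matrices $X$ and $X^{-1}$ are bounded, and (5) holds uniformly. Such a quadratic Lyapunov function gives $R_t$ a uniform exponential dichotomy, whose unstable dimension is the inertia of $X$ [6, 3]. Hence there is a continuous invariant splitting with $\dim E=2$ and
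$$\|R_t|_F\|\le ce^{-\delta t},\qquad \underline\sigma(R_t|_E)\ge c^{-1}e^{\delta t}.$$
The scalar factor in $R_t$ is at least 1, and it cancels in the ratio of these two quantities. This gives (6).

**(ii)⇒(iii).** Choose $T$ with $ce^{-\delta T}\le e^{-2}$. Put
$$a=\log\|\partial\psi_T|_F\|,\qquad b=\log\underline\sigma(\partial\psi_T|_E).$$
Then $a\le-2$ and $b\ge a+2$. Define $\lambda=-(a+1)/T>0$. Split $[0,t]$ into blocks of length $T$, and average over the offset of the blocks. This yields, uniformly on $\mathcal A$,
$$\log\|R_t|_F\|\le-t/T+O(1),\qquad \log\underline\sigma(R_t|_E)\ge t/T-O(1).$$

Let $Q(x)$ be the matrix of the form $|\eta_F|^2-|\eta_E|^2$, where $\eta=\eta_E+\eta_F$. Set
$$X(x)=\int_0^SR_t^\top Q(\psi_tx)R_t\,dt.$$
This matrix is negative on $E$ and positive on $F$, so it has inertia 2. For large $S$,
$$\mathcal L(g,X,\lambda)=R_S^\top Q(\psi_Sx)R_S-Q(x)\prec0.$$
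Neither formula involves derivatives of $Q$ or $\lambda$. Both properties therefore persist when $Q$ and $\lambda$ are replaced by close smooth approximations. This proves (5) near $\mathcal A$.

Any compact set is carried into that neighborhood by some $\psi_\tau$. On it, use the metric $\partial\psi_\tau^\top X(\psi_\tau x)\,\partial\psi_\tau$ and the rate $\lambda\circ\psi_\tau$.

The implication (iii)⇒(i) is immediate. ∎

We use the following form of the stable foliation theorem.

**Fact A.1** ([1], [2, Section 3]). Let a compact attracting set of a smooth flow satisfy (6). Then, on a forward invariant neighborhood, $F$ extends to a continuous invariant bundle. It is tangent to an invariant topological foliation with smooth leaves. Vectors in $F$ and compact pieces of leaves contract exponentially.

Pulling back by the flow extends $F$ and the foliation to $\mathbb R^n$. We call its leaves *strong leaves*. Each is an increasing union of discs, and is therefore simply connected. If $g(0)=0$, the strong leaf through the origin is $W$.

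A *trapping domain* is a compact domain $N$ with smooth boundary such that $\mathcal A\subset\operatorname{int}N$ and $g$ points strictly inward along $\partial N$. Sublevel sets of a smooth proper Lyapunov function of $\mathcal A$ [25] give arbitrarily large trapping domains.

**Lemma A.2.** Let (4) be dissipative and satisfy (6), with $g(0)=0$. Let $N$ be a trapping domain. Then:

(a) $W\cap\mathcal A=\{0\}$.

(b) $W\cap N$ is a smooth $(n-2)$-disc that meets $\partial N$ transversally along its boundary, and $W$ is a closed submanifold.

(c) $\mathbb R^n$ deformation retracts onto $N$, and $\mathbb R^n\setminus W$ deformation retracts onto $N\setminus W$.

*Proof.* For $x\in\mathcal A$, we have $g(x)=\partial\psi_t\,g(\psi_{-t}x)$. Letting $t\to\infty$ in (6) shows that the $F$-component of $g(x)$ vanishes. For $x\in W$, invariance gives $g(x)\in T_xW=F(x)$. A point of $W\cap\mathcal A$ is therefore an equilibrium that tends to the origin. This proves (a).

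Every trajectory enters $N$, and the entry time is continuous by transversality. Flowing until that time proves (c).

Let $D\subset W$ be a small disc around the origin, with $g$ pointing inward along $\partial D$. By (a), the backward orbit of each $y\in\partial D$ leaves $N$. It does so at a unique time $t(y)$, which is smooth in $y$. Hence
$$W\cap N=D\cup\{\psi_{-t}(y):y\in\partial D,\ 0\le t\le t(y)\}. \tag{11}$$
Outside $N$, the set $W$ consists of the backward orbits of $W\cap\partial N$. This proves (b). ∎

## Appendix B. Proof of Theorem 3.4

We use Novikov's theorem on vanishing cycles.

**Fact B.1** ([20]; for class $C^0$, see [13, Chapter VII]). Consider a transversely oriented codimension-one foliation of class $C^0$ on a manifold. If some closed transversal is null-homotopic, then the foliation has a *vanishing cycle*. This is a continuous family of loops $\gamma_r$, $0\le r\le1$, each contained in a leaf, such that $\gamma_r$ is null-homotopic in its leaf for $r>0$ but not for $r=0$.

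Put $\Omega=\mathbb R^n\setminus W$. This set is open and invariant, and it is a union of strong leaves.

**Step 1: $g(x)\notin F(x)$ on $\Omega$.** Suppose that $g(x)\in F(x)$. Then $g(\psi_tx)$ decays exponentially, so the trajectory converges to an equilibrium, which must be the origin. Since $F$ is continuous, and the eigenvalues on $F(0)$ have real part below $-\rho$, we get $|g(\psi_tx)|=O(e^{-\rho t})$. Integrating from $t$ to infinity shows that $x\in W$.

**Step 2: a foliation of codimension one.** The plane bundle $\mathbb R^n/F$ over $\mathbb R^n$ is orientable. By Step 1, $g$ gives a nowhere vanishing section of it over $\Omega$. Hence the hyperplane field $\mathbb Rg\oplus F$ is transversely oriented on $\Omega$.

Through any point of $\Omega$, choose a short smooth arc $\sigma(h)$ positively transverse to this field. The surface $\psi_t(\sigma(h))$ is transverse to $F$. Let $\zeta_h(z)$, with $z$ in a small ball, parametrize the local strong leaf through $\sigma(h)$, continuously in $h$. By Fact A.1, for small $|t|$ and $|h|$ the map
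$$(t,h,z)\mapsto\psi_t(\zeta_h(z))$$
is a chart of the strong foliation. We call its image a *box*, and we call $h$ the *height*.

In a box, the flow is translation in $t$. Changes of chart therefore have the local form
$$t'=t+a(h),\qquad h'=b(h).$$
The *plaques* $\{h=\text{const}\}$ are smooth hypersurfaces tangent to $\mathbb Rg\oplus F$. The side of larger $h$ is their positive side, so $b$ is increasing. Thus the plaques define a transversely oriented $C^0$ foliation of $\Omega$. We call its leaves *weak leaves*.

**Step 3: there is no vanishing cycle.** On each weak leaf, the local forms $dt$ define a closed 1-form. We call its integral along a path the *duration* of the path. A loop that is null-homotopic in its weak leaf has duration zero.

The converse also holds. Let $\gamma$ be a loop of duration zero, and let $\tau(u)$ be the duration of its part up to parameter $u$. Then
$$\psi_{-r\tau(u)}(\gamma(u)),\qquad 0\le r\le1,$$
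is a homotopy of loops inside the weak leaf. Along the final loop, both $t$ and $h$ are locally constant. That loop lies in a strong leaf, which is simply connected.

Duration is a finite sum of increments of box coordinates. It is therefore continuous along a continuous family of leafwise loops. If it vanishes for $r>0$, it vanishes for $r=0$. So there is no vanishing cycle, and by Fact B.1 no closed transversal is null-homotopic in $\Omega$.

Call a loop *rising* if it consists of finitely many paths in weak leaves and finitely many positively transverse arcs, with at least one such arc. A rising loop is homotopic to a closed transversal. To see this, thicken each leafwise path to a strip of nearby leafwise paths, and cross the strip diagonally using part of an adjacent arc. Consequently,
$$\text{no rising loop is null-homotopic in }\Omega. \tag{12}$$

**Step 4: monotone returns.** We first record a consequence of contraction.

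(∗) If $y$ and $\psi_T(y)$ lie on the same strong leaf for some $T>0$, then $\omega(y)$ is a periodic orbit or the origin.

Indeed, $|\psi_{(j+1)T}y-\psi_{jT}y|$ decays geometrically. So $\psi_{jT}y$ converges to a fixed point of $\psi_T$.

Now suppose that $0\notin\omega(x)$. Then $x\in\Omega$, and $\omega(x)\subset\Omega$ by Lemma A.2(a). Let $U$ be a box that meets $\omega(x)$. The trajectory crosses the slice $\{t=0\}$ of $U$ at successive points $x_1,x_2,\dots$, with heights $h_1,h_2,\dots$. If two heights coincide, then $\omega(x)$ is a periodic orbit by (∗). Assume from now on that the heights are distinct, for every such box.

Let $\ell_{ij}$ be the loop that follows the trajectory from $x_i$ to $x_j$, backward if $j<i$, and then returns to $x_i$ inside $U$. Since $U$ is contractible and $\pi_1(\Omega)\cong\mathbb Z$, there are integers $w_j$ with
$$[\ell_{ij}]=w_j-w_i.$$
Take the return path within plaques and along $\sigma$. Then $\ell_{ij}$ is rising if $h_j<h_i$, and its inverse is rising if $h_j>h_i$. By (12), the integers $w_j$ are distinct.

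Suppose that $w_i<w_j<w_l$ and $h_j>\max\{h_i,h_l\}$. Then $\ell_{ji}$ and $\ell_{jl}$ are rising loops based at $x_j$. The loop
$$\ell_{ji}^{\,w_l-w_j}\,\ell_{jl}^{\,w_j-w_i}$$
is rising and has class zero, contrary to (12). If $h_j<\min\{h_i,h_l\}$, the inverse loops give the same contradiction.

Therefore $h_j$ is a monotone function of the integer $w_j$. The heights have at most two accumulation points, one as $w_j\to+\infty$ and one as $w_j\to-\infty$. It follows that $\omega(x)\cap U$ lies in at most two plaques.

**Step 5: conclusion.** By compactness, $\omega(x)$ lies in finitely many plaques. Let $y\in\omega(x)$. Its backward orbit visits one of these plaques at arbitrarily large times. Hence there are points $y_i=\psi_{-t_i}(y)$, with $t_i\uparrow\infty$, in the slice $P=\{t=0\}$ of that plaque.

The set $P$ is a relatively compact piece of a strong leaf, so $\operatorname{diam}\psi_t(P)\to0$. By (∗), $\Gamma:=\omega(y_1)$ is a periodic orbit, and it depends only on $P$. Since $y=\psi_{t_i}(y_i)$,
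$$\operatorname{dist}(y,\Gamma)\le\operatorname{diam}\psi_{t_i}(P)+\operatorname{dist}(\psi_{t_i}y_1,\Gamma)\to0.$$
Thus $\omega(x)$ is a finite union of periodic orbits. It is connected, so it is a single orbit.

Finally, suppose that $\partial g(0)$ has two eigenvalues with positive real part. Then the origin is hyperbolic, and $W$ is its stable manifold. By the Hartman–Grobman theorem, a trajectory that accumulates at the origin without converging to it also accumulates at a point of $W\setminus\{0\}$. This contradicts Lemma A.2(a). Hence $0\notin\omega(x)$ for every $x\notin W$. ∎

## Appendix C. Proof of Theorem 3.5

**Step 1: a flow on a knot exterior.** Let $T=\begin{bmatrix}2&1\\1&1\end{bmatrix}$ act on the torus. Near $0$, use coordinates $(u,w)$ along its unstable and stable directions. Smale's derived-from-Anosov construction [22] gives a smooth diffeomorphism of the torus with the following properties.

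- It preserves the line field spanned by $\partial_w$.
- Near $0$, it equals $(u,w)\mapsto(e^au,e^bw)$ with $a,b>0$.
- It has a transitive hyperbolic attractor of positive entropy, with stable direction $\partial_w$. Every point except $0$ tends to the attractor. Every point outside the attractor tends to $0$ in backward time.
- It is isotopic to $T$ through maps that agree with $T$ on $\{w=0\}$ near $0$.

Take its suspension flow, and let $\Lambda$ be the suspended attractor. Near the repelling periodic orbit, the flow has the form
$$\dot u=au,\qquad\dot w=bw,\qquad\dot\tau=1,\qquad\tau\in\mathbb R/\mathbb Z.$$
Remove a thin tube $\{u^2+w^2<r^2\}$. What remains is a compact manifold $M$, and the flow enters it transversally. Define the circle $c=\{u=r,\ w=0\}\subset\partial M$.

The punctured-torus bundle with monodromy $T$ is the complement of the figure-eight knot [4], so $M$ is the exterior of that knot. We check that $c$ is a meridian.

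Let $\ell$ be the boundary of a fiber. Both $c$ and the meridian cross $\ell$ once, so the meridian has class $c+j\ell$ for some integer $j$. The matrix $\begin{bmatrix}1&1\\1&0\end{bmatrix}$ commutes with $T$, reverses orientation, and preserves the ray $\{w=0,\ u>0\}$. It induces a homeomorphism of $M$ with $c\mapsto c$ and $\ell\mapsto-\ell$. Filling $M$ along $c-j\ell$ therefore also gives $S^3$. For a nontrivial knot, only one slope gives $S^3$ [11]. Hence $j=0$.

**Step 2: the equilibrium.** On the solid torus $S^1\times D^2$, with coordinates $(\alpha,\zeta)$, take the flow
$$\dot\alpha=\beta(\alpha),\qquad\dot\zeta=\zeta.$$
Here $\beta$ vanishes only at $0$ and $\pi$, with $\beta=-\alpha$ near $0$ and $\beta=\alpha-\pi$ near $\pi$. The flow has a source at $(\pi,0)$ and a saddle at $(0,0)$, and it exits transversally through the boundary.

Glue this solid torus to $M$ so that $\{0\}\times\partial D^2$ is identified with $c$. Using flow collars, we obtain a smooth flow on $S^3$. The core of the solid torus is the figure-eight knot. It consists of the source and the stable manifold of the saddle.

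Remove the source. Identify the rest with $\mathbb R^3$ by a diffeomorphism that is an inversion near the source and sends the saddle to the origin. The resulting field equals $-x$ outside a ball. In a distant shell, interpolate convexly between $-x$ and $-\mathrm{diag}(1,1,2)x$. Both fields point inward on spheres, so the attractor and the knot type do not change. This defines the field $g$ and the map $k$. The system is dissipative, and (ii) holds.

Every trajectory outside $W$ enters $M$ and tends to $\Lambda$. There are countably many periodic orbits, and each has a two-dimensional stable manifold. This proves (iii).

**Step 3: dominance.** The global attractor is
$$\mathcal A=\{0\}\ \cup\ \bigcup_{t\in\mathbb R}\psi_t(c)\ \cup\ \Lambda.$$
Define a splitting as follows.

- At the origin, $E$ and $F$ are the unstable and stable eigenspaces.
- On $\Lambda$, $E$ is spanned by the flow and the unstable direction, and $F=\mathbb R\partial_w$.
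- On $c$, $E=\mathrm{span}(g,\partial_\tau)$ and $F=\mathbb R\partial_w$. These spaces are then transported by the flow.

On $c$ we have $g=ar\,\partial_u+\partial_\tau$, so $E$ and $F$ are transverse there.

The field $F$ is continuous on $M$, and $E$ is constant on the local unstable disc of the origin. By transversality and the inclination lemma, the following limits are uniform on the compact circle $c$. As $t\to+\infty$, the transported planes $E$ approach those of $\Lambda$. As $t\to-\infty$, the transported lines $F$ approach $F(0)$. Hence the splitting is continuous on $\mathcal A$.

Estimate (6) holds on $\Lambda\cup\{0\}$. By continuity, there is $t_0>0$ such that
$$\|\partial\psi_{t_0}|_F\|\le\tfrac12\min\{1,\underline\sigma(\partial\psi_{t_0}|_E)\}$$
on a neighborhood of this set in $\mathcal A$. Every orbit in $\mathcal A$ spends a uniformly bounded time outside that neighborhood. So (6) holds on $\mathcal A$, and Proposition 3.2 gives (i). ∎

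## Appendix D. Proof of Theorem 3.6

Fix $s_0$. Choose a trapping domain $N$ of $g_{s_0}$ whose interior contains all the attractors. It is also a trapping domain of $g_s$ for $s$ near $s_0$.

The spectral gap at the origin persists. Hence the local strong stable disc $D$ depends continuously on $s$ in the $C^1$ topology. By transversality, so does the exit time in (11). The discs $W_s\cap N$ are therefore $C^1$-close to $W_{s_0}\cap N$, and so they are ambient isotopic to it in $N$. By Lemma A.2(c), the isomorphism class of $\pi_1(\mathbb R^n\setminus W_s)$ is locally constant in $s$. It is thus constant on $[0,1]$.

For $s=0$, the attractor is the origin. Take for $N$ a small sublevel set of a quadratic Lyapunov function. After rescaling, $W_0\cap N$ is $C^1$-close to the flat disc $F(0)\cap N$. The complement of that disc is homotopy equivalent to a circle, so the group is $\mathbb Z$. ∎

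## Appendix E. Proofs of Theorem 4.1 and its corollaries

**Theorem 4.1.** By Assumption 2.1, each $f_s$ is dissipative. Its attractor $\mathcal A_s$ is compact, so it is carried into $\mathcal K$ in a uniform time. Since $\mathcal A_s$ is invariant, $\mathcal A_s\subset\mathcal K$. Theorem 3.6 shows that $W_1$ is unknotted, and Theorem 3.4 gives the conclusion.

Suppose now that (7) holds. All equilibria of $f_1$ lie in the connected set $\mathcal A_1$, so $\det(-\partial f_1)$ has the same nonzero sign at all of them. A trapping domain is contractible by Lemma A.2(c). By the Poincaré–Hopf theorem, these signs add up to 1. Hence there is exactly one equilibrium. ∎

**Corollary 4.2.** The operator $\mathcal L$ is linear in the pair $(g,\lambda)$. So (8) gives condition (i) with $X_s=X$ and $\lambda_s=(1-s)\lambda_0+s\lambda_1$. At the origin, the second inequality reads $\mathrm{He}(X(0)\partial f_1(0))\prec0$. The inertia theorem then gives (ii), and (7) gives (iii). ∎

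**Corollary 4.3.** Fix $s$, and put $\theta_i(x)=s\varphi_i'(K_ix)$. Then $\theta(x)\in\Theta$, and $|\partial_{f_s}\theta_i|\le\nu_i$ on $\mathcal K$. By convexity, (9) gives condition (i) with metric $X(\theta(x))$ and rate $\lambda(\theta(x))$.

Averaging (9) over the signs at $\theta=\bar\theta$ gives $\mathrm{He}(X(\bar\theta)A(\bar\theta))\prec0$, and hence (ii).

Each $\theta_i$ enters $A(\theta)$ through a matrix of rank at most one. So $\det(-A(\theta))$ is affine in each $\theta_i$ separately. It is positive at the vertices, and therefore on $\Theta$. This gives (7). ∎

## Appendix F. Proof of Theorem 5.1

Replace $k$ by $sk$ in (3), and put $e=\xi-x$. The closed loop becomes
$$\dot x=f(x)+sBk(x+e),\qquad\dot e=f(x+e)-f(x)+LCe. \tag{13}$$
Integrating (10) along the segment from $x$ to $x+e$ gives
$$\tfrac{d}{dt}\,e^\top Ye\le-\kappa|e|^2.$$
By Assumption 2.1, $x$ enters $\mathcal K$. Hence (13) is dissipative. Its bounded complete trajectories have $e=0$, so its attractor is $\mathcal A_s\times\{0\}$.

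On this set, the Jacobian of (13) is
$$\begin{bmatrix}\partial f_s&sB\,\partial k\\0&\partial f+LC\end{bmatrix}.$$
Use the metric $\mathrm{diag}(X_s(x),\mu Y)$ with $\mu>0$, which has inertia 2, and the rate $\lambda_s(x)$. Since $\lambda_s\le\gamma$, the matrix in (5) is bounded above by
$$\begin{bmatrix}\mathcal L(f_s,X_s,\lambda_s)&sX_sB\,\partial k\\ *&-\mu\kappa I\end{bmatrix}.$$
By compactness, this is negative definite on the attractor for large $\mu$.

For $s=0$, the origin of (13) is globally asymptotically stable, with a Hurwitz Jacobian. For $s=1$, it is the only equilibrium, and it has two eigenvalues with positive real part. Theorems 3.6 and 3.4 now apply in $\mathbb R^{2n}$. Every periodic orbit lies in the attractor, where $e=0$. ∎

## References

[1] V. Araújo and I. Melbourne. Existence and smoothness of the stable foliation for sectional hyperbolic attractors. *Bulletin of the London Mathematical Society*, 49:351–367, 2017.

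[2] V. Araújo and I. Melbourne. Mixing properties and statistical limit theorems for singular hyperbolic flows without a smooth stable foliation. *Advances in Mathematics*, 349:212–245, 2019.

[3] V. Araújo and L. Salgado. Infinitesimal Lyapunov functions for singular flows. *Mathematische Zeitschrift*, 275:863–897, 2013.

[4] J. S. Birman and R. F. Williams. Knotted periodic orbits in dynamical systems II: knot holders for fibered knots. *Contemporary Mathematics*, 20:1–60, 1983.

[5] M. Brin, D. Burago, and S. Ivanov. On partially hyperbolic diffeomorphisms of 3-manifolds with commutative fundamental group. In *Modern Dynamical Systems and Applications*. Cambridge University Press, 2004.

[6] W. A. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.

[7] F. Forni and R. Sepulchre. Differentially positive systems. *IEEE Transactions on Automatic Control*, 61(2):346–359, 2016.

[8] F. Forni and R. Sepulchre. Differential dissipativity theory for dominance analysis. *IEEE Transactions on Automatic Control*, 64(6):2340–2351, 2019.

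[9] J. Franks and R. F. Williams. Anomalous Anosov flows. In *Global Theory of Dynamical Systems*, Lecture Notes in Mathematics 819. Springer, 1980.

[10] P. Gahinet, P. Apkarian, and M. Chilali. Affine parameter-dependent Lyapunov functions and real parametric uncertainty. *IEEE Transactions on Automatic Control*, 41(3):436–442, 1996.

[11] C. McA. Gordon and J. Luecke. Knots are determined by their complements. *Journal of the American Mathematical Society*, 2:371–415, 1989.

[12] J. K. Hale. *Asymptotic Behavior of Dissipative Systems*. American Mathematical Society, 1988.

[13] G. Hector and U. Hirsch. *Introduction to the Geometry of Foliations, Part B: Foliations of Codimension One*. Vieweg, 1983.

[14] Y. Kawano and F. Forni. Design of MIMO Lur'e oscillators via dominant system theory with application in multi-agent rhythm synchronization. arXiv:2508.12141, 2025.

[15] M. Y. Li and J. S. Muldowney. A geometric approach to global-stability problems. *SIAM Journal on Mathematical Analysis*, 27:1070–1083, 1996.

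[16] W. Lohmiller and J.-J. E. Slotine. On contraction analysis for non-linear systems. *Automatica*, 34(6):683–696, 1998.

[17] J. Mallet-Paret and H. L. Smith. The Poincaré–Bendixson theorem for monotone cyclic feedback systems. *Journal of Dynamics and Differential Equations*, 2:367–421, 1990.

[18] I. R. Manchester and J.-J. E. Slotine. Transverse contraction criteria for existence, stability, and robustness of a limit cycle. *Systems & Control Letters*, 63:32–38, 2014.

[19] F. A. Miranda-Villatoro, F. Forni, and R. Sepulchre. Analysis of Lur'e dominant systems in the frequency domain. *Automatica*, 98:76–85, 2018.

[20] S. P. Novikov. Topology of foliations. *Transactions of the Moscow Mathematical Society*, 14:268–304, 1965.

[21] J. F. Plante and W. P. Thurston. Anosov flows and the fundamental group. *Topology*, 11:147–150, 1972.

[22] C. Robinson. *Dynamical Systems: Stability, Symbolic Dynamics, and Chaos*. CRC Press, 2nd edition, 1999.

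[23] L. A. Sánchez. Cones of rank 2 and the Poincaré–Bendixson property for a new class of monotone systems. *Journal of Differential Equations*, 246:1978–1990, 2009.

[24] R. A. Smith. Existence of periodic orbits of autonomous ordinary differential equations. *Proceedings of the Royal Society of Edinburgh A*, 85:153–172, 1980.

[25] F. W. Wilson. Smoothing derivatives of functions and applications. *Transactions of the American Mathematical Society*, 139:413–428, 1969.
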